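\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{Minimum Service Delay of Contention with Piggybacking in Large, Heavily Loaded WiMAX Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the service (head-of-line) delay of WiMAX broadcast polling with piggybacking can be reduced by redesigning the contention protocol. There are $N$ stations with Poisson traffic of rate $\lambda$ each, and $a$ packets arrive per request opportunity. A station may request only when it has data, and needs a new successful request after its queue empties. We prove that every protocol that drops no packets has mean service delay at least $(1-s^*(a)/a)/\lambda$. Here $s^*(a)=1-e^{-a}$ for $a\ge a_1$ and $s^*(a)=\frac12+ae^{-a_1}$ otherwise, where $a_1=1.678\ldots$ solves $(1+a)e^{-a}=\frac12$. For every $a\ge1.021$ the bound is attained as $N\to\infty$, given uncapped piggybacking, collision detection and data capacity above the load. In this limit, round-robin unicast polling is optimal if and only if $a\ge a_1$. The same proof applies to the classical collision channel with $N$ single-buffer users and arrival probability $p$. For every $N$, TDMA maximizes throughput among all protocols whenever $(1-p)^N\le e^{-a_1}=0.1866\ldots$, and no larger constant works for all $N$.
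\end{abstract}

\begin{IEEEkeywords}
piggyback, broadcast polling, IEEE 802.16, collision channel, lower bound
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{B}{est} effort traffic in a WiMAX network reaches the up-link through a request-grant exchange. A subscriber station (SS) sends a bandwidth request (BR) in a transmission opportunity (TO) shared with other SSs. If the BR does not collide, the base station (BS) can grant a data slot. Later BRs may be piggybacked on data, but an SS whose queue has emptied must return to the TOs.

Iloridou, Papapetrou and Pavlidou~\cite{src} model this combination under truncated binary exponential back-off (TBEB). They find that piggybacking can substantially lower the mean service delay $\E\{S\}$, the time that a packet spends at the head of its queue. Their analysis concerns one contention protocol, so it does not say how much more could be gained with another. The BS could poll groups of SSs, split collisions, or sort SSs by arrival time or queue length.

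We determine the limit of all such changes for large networks over almost the whole range in which packets outnumber TOs. Piggybacking is indispensable in that range. Let $a$ be the mean number of packet arrivals per TO, and let $\lambda$ be the arrival rate of one SS. Define $a_1$ and $a_0$ by
\begin{equation}\label{consts}
(1+a_1)e^{-a_1}=\tfrac12,\qquad a_0=\frac{a_1}{1+2(1-e^{-a_1/2})^2},
\end{equation}
so that $a_1=1.67834\ldots$ and $a_0=1.02021\ldots$, and let
\begin{equation}\label{sstar}
s^*(a)=\begin{cases}\frac12+ae^{-a_1},& a\le a_1,\\ 1-e^{-a},& a\ge a_1.\end{cases}
\end{equation}
For symmetric Poisson traffic and the request-grant rules of Section~\ref{model}, we prove the following.
\begin{itemize}
\item Every protocol that drops no packets has $\lambda\E\{S\}\ge1-s^*(a)/a$, for any number $N$ of SSs (Theorem~\ref{converse}). No decoupling assumption is used.
\item For $a\ge a_0$ the bound is attained as $N\to\infty$ by polling SSs singly or in pairs (Theorem~\ref{achieve}). The construction needs uncapped piggybacking, data capacity above the load and, for pairs, collision detection.
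\item In the same limit $a_1$ is a sharp cutoff. From $a_1$ on, no use of contention improves on round-robin unicast polling. At every smaller load, contention does improve on it.
\item On the collision channel with $N$ single-buffer users and arrival probability $p$, TDMA is exactly throughput-optimal whenever $(1-p)^N\le e^{-a_1}$. The constant is the best that holds for all $N$ (Corollary~\ref{single}).
\end{itemize}
We do not claim that the bound is tight for $a<a_0$. We also do not optimize the time that packets wait behind the head of the queue.

Section~\ref{related} reviews earlier work and Section~\ref{model} gives the model. Section~\ref{genie} describes what a protocol can know about the SSs. Section~\ref{analysis} derives the bound and the matching protocol, Section~\ref{results} evaluates them, and Section~\ref{concl} concludes. The calculations are in the appendices.

\section{Related Work}\label{related}

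\subsection{Request-Grant Access and Finite Populations}

The model of~\cite{src} couples a Markov chain for one SS with an M/G/1 queue and solves the resulting fixed point equations. It covers a limited number of data slots and a cap $\mathrm G$ on consecutive piggybacked BRs. Vinel et al.~\cite{vinel} bound the capacity of reservation-based access without piggybacking. Ouyang and Teneketzis~\cite{ouyang} obtain delay linear in $N$ when each success removes one packet, a setting that requires $a<1$.

When one successful BR empties a queue, the request channel behaves like a collision channel with single-buffer users. Hluchyj and Gallager~\cite{hg} studied that channel and optimized it within a class of window protocols. Ooi and Wornell~\cite{ow} computed upper bounds, and Mahajan~\cite{mahajan} solved the dynamic program for two symmetric users analytically. We know of no earlier exact solution over all protocols for general $N$ on a range of arrival probabilities.

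\subsection{Genie-Aided Bounds}

The closest result is due to Molle~\cite{molle}, who considers an infinite population whose packets form a Bernoulli sequence with a given parameter $p$. With a genie that helps to resolve collisions, he finds the exact capacity for $p\ge0.568$ and the bound $0.6731$ in the Poisson limit. We take from him both the use of a genie and the idea of enabling two candidates at once. Cruz and Hajek~\cite{ch} reached $0.6126$ with a less informative genie, and Tsybakov and Likhanov~\cite{tl} reached $0.568$. Our genie follows this line of work in withholding the identities of colliders. We do not improve these Poisson bounds. A cutoff beyond which individual tests are optimal goes back to Ungar's theorem on group testing~\cite{ungar}.

In our problem $p$ is not given. A protocol chooses it for each SS by choosing how long to leave that SS alone. It can mix almost surely backlogged SSs with almost surely empty ones, and arrivals continue while a collision is unresolved. The new ingredient is a potential that covers all these possibilities and is still exact at the cutoff.

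\section{System Model and Assumptions}\label{model}

There are $N$ SSs and one BS, and the unit of time is the frame. Each frame contains $L$ data slots and $N_s$ TOs, the latter at predetermined instants. The load per TO is
\[ a=N\lambda/N_s. \]
All queues are initially empty.

\begin{definition}[Opening BR]
Each SS is initially \emph{outside}. When the BS receives a BR that an outside SS has sent in a TO, we call it an \emph{opening BR}. The SS is then \emph{inside} until its queue is next empty, at which moment it becomes outside again.
\end{definition}

We make the following assumptions.

\noindent\textit{(A1): The SSs receive packets according to independent Poisson processes of rate $\lambda$.}

\noindent\textit{(A2): An SS transmits in a TO only if its queue is non-empty.}

\noindent\textit{(A3): A BR sent in a TO is received if and only if it is the only one sent there. Otherwise the BS learns at most whether the TO was idle or held a collision.}

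\noindent\textit{(A4): An outside SS transmits only in TOs.}\\
This is the request-grant rule. It excludes unsolicited grants to outside SSs. Any bandwidth used for unicast polling is counted in $N_s$.

\noindent\textit{(A5): An SS may base its actions on its own past arrivals, on private or shared randomness, and on everything that the BS has observed so far. The BS may use its observations and the randomness.}\\
Received BRs and data packets may carry arbitrary information. Feedback may be immediate, and packets may be dropped.

A \emph{protocol} is any set of rules that satisfies (A2)--(A5). This includes the scheme of~\cite{src} with any windows, timeout, retry limit, cap $\mathrm G$ and grant discipline. It also includes group polling and splitting algorithms.

Let $Y_n$ be the number of opening BRs in $[0,n]$. Let $\Theta_n$ be the time in $[0,n]$ during which a queue is non-empty, summed over the SSs. This is also the total time that packets spend at the heads of queues. We therefore define
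\[
\E\{S\}=\liminf_{n\to\infty}\frac{\E\{\Theta_n\}}{\E\{\text{packets sent or dropped in }[0,n]\}}.
\]
This is the service delay of~\cite{src}, except that it includes the wait for the next frame boundary, which~\cite{src} treats as a vacation. The drop ratio $d$ is the upper limit of the expected number of packets dropped in $[0,n]$, divided by $N\lambda n$. Throughout,
\[ R(x)=1-e^{-x},\qquad \chi(x)=x-1+e^{-x}\ge0 . \]

\section{Modeling the Knowledge about the SSs}\label{genie}

Fix a protocol. We follow it with the help of a genie, whose announcements determine all that the BS observes. The genie is only a device for conditioning and does not change the protocol.

\subsection{The State}

We first generate the arrivals in a convenient way. For each outside period of each SS, take an independent exponential variable of rate $\lambda$ and an independent Poisson process of rate $\lambda$. The variable gives the time from the start of the period to the first arrival. The process, shifted to start at that arrival, gives the later arrivals until the next outside period begins. Outside periods begin at stopping times, so this reproduces (A1).

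At time zero the genie announces all these Poisson processes and all the randomness of the protocol. Only the first arrival of each outside period stays hidden.

For an outside SS $i$, let the \emph{bit} $b_i$ be $1$ if it has had an arrival in its current outside period, and $0$ otherwise. Just before and just after every TO, the following will hold given the announcements.
\begin{enumerate}
\item The observations of the BS and the set of outside SSs are known. So are all past arrivals, except those of outside SSs in their current outside periods.
\item Each outside SS has a known \emph{candidate time} $\sigma_i$. If $b_i=1$, its first arrival occurred at $\sigma_i$. If $b_i=0$, the time to its first arrival is an independent exponential variable.
\item Each outside SS has a known \emph{mass} $x_i\ge0$. There are known disjoint sets of SSs of positive mass, called \emph{blocks}. The bits have the law of independent Bernoulli$(R(x_i))$ variables, conditioned on every block containing a $1$.
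\end{enumerate}
An outside SS in no block is \emph{free}. Initially all SSs are free with mass $0$. Whenever a bit is revealed to be $0$, its SS becomes free with mass $0$. We write $x_B$ for the total mass of a set $B$.

\subsection{The Potential}

Fix a parameter $T\ge a_1$ and put
\[
v=\frac1{e^T-1-T},\qquad \alpha=(1+T)v,\qquad x_0=\frac{2T}3 .
\]
Then $\alpha\le1$ by (\ref{consts}), and $1+\alpha=ve^T$. The latter gives
\begin{equation}\label{tangent}
1-(1+\alpha)R(x)+vx=v\chi(x-T).
\end{equation}
Let $\omega(t)=e^{\min\{t,x_0\}}$, and define
\begin{equation}\label{Kdef}
\begin{split}
\mu(x)&=\int_0^xe^{-t}\omega(t)\,dt,\\
K(x)&=x-\mu(x)=\chi\big((x-x_0)^+\big).
\end{split}
\end{equation}
For a block $B$, let $K_B=K(x_B)$ if $|B|\ge2$ and $K_B=0$ if $|B|=1$. The potential of a state is
\begin{equation}\label{pot}
\Phi=v\sum_{i\text{ free}}x_i+\sum_{\text{blocks }B}\Big(\alpha+\frac{vK_B}{R(x_B)}\Big)\ \ge0.
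\end{equation}

To interpret (\ref{pot}), suppose that a TO costs $1$ and an opening BR earns $1+\alpha$. An SS known to be backlogged is then worth $\alpha$. A block of mass at most $x_0$ is given the same value, although it may contain several backlogged SSs. This is what makes the bound exact at $T=a_1$.

\subsection{The Passage of Time}\label{time}

Between two TOs the outside SSs are silent, so the evolution of the BS and of the inside SSs is known. An SS that leaves the inside set becomes free with mass $0$. The genie then updates the outside SSs one at a time.

Suppose that SS $i$ has mass $x$ and has been outside for a time $\delta/\lambda>0$ in this interval. Put $x'=x+\delta$ and $\theta=R(x)/R(x')$. The genie announces whether a \emph{renewal} takes place, by a rule similar to reservoir sampling~\cite{vitter}.
\begin{itemize}
\item If the old bit is $1$, there is no renewal.
\item If the first arrival falls in the interval, there is a renewal, and $\sigma_i$ is set to the time of that arrival.
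\item If there is still no arrival, there is a renewal with probability $1-\theta$. In that case $\sigma_i$ is drawn from the law of the first arrival time, conditioned to fall in the interval.
\end{itemize}
Before conditioning on blocks, the joint probabilities are
\[
\begin{array}{c|cc}
&\text{new bit }1&\text{new bit }0\\ \hline
\text{no renewal}&\theta R(x')&\theta e^{-x'}\\
\text{renewal}&(1-\theta)R(x')&(1-\theta)e^{-x'}
\end{array}
\]
Thus the new bit is Bernoulli$(R(x'))$ whatever is announced, and the new mass is $x'$.

Now let $i$ belong to a block. Without a renewal its bit is unchanged, so the block persists. With a renewal its old bit was $0$, so the other members form a block and $i$ becomes free. Properties 1)--3) are preserved in all cases. Appendix~\ref{appA} proves the following.

\begin{lemma}\label{aging}
The update of SS $i$ increases $\Phi$ by at most $v\delta$ in expectation.
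\end{lemma}

\section{Performance Limits of the Access Scheme}\label{analysis}

\subsection{The Effect of One TO}

If $b_i=1$, the whole history of SS $i$ is known, and so is its action. If $b_i=0$, it is silent by (A2). Hence in every TO there is a known set $A$ of outside SSs of positive mass such that the outside transmitters are exactly the members of $A$ with bit $1$. The inside transmitters are known.

The genie must reveal whether $A$ contains no $1$, exactly one $1$ (and where), or at least two. It uses two operations, both of which preserve properties 1)--3).

\emph{Splitting a block $B$.} If $|B|=1$, stop. Otherwise divide $B$ into two non-empty parts, each of which is a singleton or has mass at most $2x_B/3$. To do so, separate a member of mass at least $x_B/3$ if there is one. If there is none, collect members until their mass first reaches $x_B/3$. Reveal which parts contain a $1$. If both do, they become two blocks and the operation stops. If only one does, it becomes a block and is split in turn. The operation either locates the only $1$ in $B$ or shows that there are at least two.

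\begin{lemma}\label{split}
After $B$ is split, add the potential of its members and the indicator that $B$ contains exactly one $1$. The expectation of this sum is at most
\[
1+\alpha+\frac{v\min\{K_B,\ \chi((x_B-T)^+)\}}{R(x_B)}.
\]
\end{lemma}

\emph{Probing a block $B$ that meets $A$.} Reveal whether $B\cap A$ contains a $1$, an event that we call a \emph{hit}. After a hit, $B\cap A$ is a block and the members of $B\setminus A$ are free with their current masses. After a miss, $B\setminus A$ is a block. If $B\subseteq A$, the hit is certain and nothing changes.

Let $\gamma=\frac{2a_1}{3(1+a_1)}=0.41775\ldots$. Let $F$ be the function with
\[ F(0)=0,\qquad F(\tfrac32)=\tfrac32\gamma,\qquad F(3)=\tfrac9{10} \]
that is affine between these points and constant on $[3,\infty)$. It is concave, and $F(u)\le\gamma u$.

\begin{lemma}\label{probe}
A probe with hit probability $P<1$ increases $\Phi$ by at most $(1-P)F\big(P/(1-P)\big)$ in expectation.
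\end{lemma}

We also need two properties of $F$. Define
\begin{equation}\label{Ddef}
\begin{split}
D_0(x)&=v\chi(x-T)-v\chi\big((x-T)^+\big),\\
D_1(x)&=(1-\alpha)R(x)+v\mu(x).
\end{split}
\end{equation}

\begin{lemma}\label{Fprops}
For all $u,w,x\ge0$,
\begin{align}
(1+w)F(u)+(1+u)F(w)&\le F(u+w)+uw,\label{merge}\\
F(u)&\le D_0(x)+uD_1(x).\label{line}
\end{align}
\end{lemma}

These three lemmas are proved in Appendices~\ref{appB}--\ref{appD}. Together they show that no TO is worth more than its cost.

\begin{lemma}\label{step}
The genie can reveal the outcome of any TO so that, given its earlier announcements,
\[
\E\big\{\Delta\Phi+(1+\alpha)\mathbf 1\{\text{opening BR}\}\big\}\le1 .
\]
\end{lemma}

\begin{IEEEproof}
Let $A_0$ be the set of members of $A$ that are free before the TO, and let $x$ be its mass. The genie probes the blocks that meet $A$ in a fixed order, and stops altogether at the second hit. If there are fewer than two hits, it reveals whether $A_0$ contains a $1$, in which case $A_0$ becomes a block. Finally, if exactly one block inside $A$ has been found in this way, it splits that block. This determines the outcome.

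An opening BR occurs only if $A$ contains exactly one $1$. The sender is then a singleton block with known history, so the contents of the BR reveal nothing new. Its move to the inside set lowers $\Phi$ by $\alpha$. It therefore suffices to bound the \emph{gain}, defined as the change in $\Phi$ caused by the announcements plus the indicator that $A$ contains exactly one $1$.

\emph{The probes.} Consider an initial segment of the list of blocks. Let $q_0,q_1,q_2$ be the probabilities that it yields $0$, $1$ or $2$ hits, and let $\Gamma$ be the expected change in $\Phi$ that its probes cause. Assume first that all hit probabilities are below $1$. We claim that
\begin{equation}\label{induct}
\Gamma\le q_2+q_0F(U),\qquad U=q_1/q_0 .
\end{equation}
This holds for the empty segment. The next block is independent of the earlier ones, and is probed with probability $q_0(1+U)$. If its odds of a hit are $u$, the new values are
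\[ q_0'=\frac{q_0}{1+u},\qquad U'=U+u,\qquad q_2'=q_2+q_0'Uu. \]
By Lemma~\ref{probe} and (\ref{merge}),
\begin{align*}
\Gamma'&\le q_2'+q_0'\big[(1+u)F(U)+(1+U)F(u)-Uu\big]\\
&\le q_2'+q_0'F(U').
\end{align*}
This proves (\ref{induct}). For the whole list, (\ref{line}) now gives
\begin{equation}\label{scan}
\Gamma\le q_2+q_0D_0(x)+q_1D_1(x).
\end{equation}
A block with a certain hit causes no change in $\Phi$. It is covered by giving it hit probability $P<1$ and zero change in the calculation above, and letting $P\uparrow1$ in (\ref{scan}).

\emph{The remaining steps.} After two hits there is no further gain. After no hit, Lemma~\ref{split} and (\ref{tangent}) bound the expected further gain by
\[
(1+\alpha)R(x)+v\chi\big((x-T)^+\big)-vx=1-D_0(x).
\]
After one hit, the announcement about $A_0$ gains at most $\alpha R(x)+vK(x)-vx$ in expectation. With probability $e^{-x}$ the hit block is then split, which gains at most $1$ in expectation by Lemma~\ref{split}. The sum is $1-D_1(x)$.

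The total expected gain is thus at most
\[ \Gamma+q_0(1-D_0(x))+q_1(1-D_1(x)), \]
which is at most $q_0+q_1+q_2=1$ by (\ref{scan}).
\end{IEEEproof}

\subsection{Lower Bound on the Service Delay}

\begin{theorem}\label{converse}
Assume (A1)--(A5). For every $N$, $N_s$, $L$, every load $a>0$, every protocol and every number of frames $n$,
\begin{equation}\label{Ybound}
\E\{Y_n\}\le s^*(a)N_sn .
\end{equation}
Consequently,
\begin{equation}\label{Sbound}
\lambda\E\{S\}\ge1-\frac{s^*(a)}a-d .
\end{equation}
\end{theorem}

\begin{IEEEproof}
The potential starts at $0$ and is non-negative. Summing Lemmas~\ref{aging} and~\ref{step} over $[0,n]$ gives
\[ (1+\alpha)\E\{Y_n\}\le N_sn+vN\lambda n. \]
Since $1+\alpha=ve^T$, this reads
\[
\frac{\E\{Y_n\}}{N_sn}\le1-(1+T)e^{-T}+ae^{-T}.
\]
The choice $T=\max\{a,a_1\}$ gives (\ref{Ybound}).

By (A1), the expected number of arrivals in $[0,n]$ that find an empty queue is $\lambda(Nn-\E\{\Theta_n\})$. Each starts a busy period. By (A4), every completed busy period contains an opening BR or a drop. Hence
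\[
\lambda(Nn-\E\{\Theta_n\})\le\E\{Y_n\}+\E\{\text{drops}\}+N.
\]
Divide by $N\lambda n$ and use (\ref{Ybound}). The expected number of packets sent or dropped is at most $N\lambda n$, so (\ref{Sbound}) follows.
\end{IEEEproof}

\subsection{A Matching Protocol}\label{protocol}

The protocol has two parameters, $\xi>0$ and $\varphi\in[0,1]$. With $h=2\xi/a$, we require that
\begin{equation}\label{feas}
1+2\varphi R(\xi)^2<h,\qquad\text{or}\qquad \varphi=0\text{ and }h=1 .
\end{equation}
It uses no cap on piggybacking and no timeout.

\emph{Polls.} Arrange the SSs in $J=\lceil N/2\rceil$ couples numbered from $0$, adding an SS without traffic if $N$ is odd. Couple $j$ is \emph{joint} if $\lfloor(j+1)\varphi\rfloor>\lfloor j\varphi\rfloor$. Number the TOs from the second frame on. Poll $k\ge1$ has nominal time $t_k=kh/N_s$, uses TO number $\lceil kh\rceil$, and addresses couple $k\bmod J$. A poll of a joint couple invites both members. The polls of any other couple invite its two members alternately.

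\emph{Requests.} The \emph{batch} of an invited SS consists of the packets that arrived between the nominal times of its previous and current invitations. For the first invitation it starts at time zero. The SS sends a BR if its batch is non-empty. After a collision both SSs join a first-in first-out list. In later frames, each TO not used by a poll is given to the SS at the head of this list.

\emph{Data.} Couple $j$ is assigned to data slot $j\bmod L$. Each data slot serves its batches in the order of their polls, one packet per frame, waiting for a BR where necessary. The first packet of a batch is granted on that BR, and the others on piggybacked BRs.

As in~\cite{src}, an SS sends at most one packet per frame, and a piggybacked BR is served in the next frame. The case $\varphi=0$, $h=1$ is \emph{round-robin unicast polling}.

\begin{proposition}\label{prop}
Fix $a$, $N_s$, $L>aN_s$ and parameters that satisfy (\ref{feas}). As $N\to\infty$ with $\lambda=aN_s/N$, this protocol has $d=0$ and
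\begin{equation}\label{limit}
\lambda\E\{S\}\to1-\frac{R(2\xi)+\varphi R(\xi)^2}{2\xi}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
A queue is non-empty exactly when it has had an arrival since its latest nominal invitation time, or an earlier batch is unfinished. Appendix~\ref{appE} shows that the batches of poll $k$ are finished within expected time $O(1)$ of $t_k$, uniformly in $k$ and in large $N$. So packets depart at their arrival rate, and unfinished batches contribute $O(1/N)$ to $\lambda\E\{S\}$.

An SS invited every $y/\lambda$ frames has had no arrival since its latest invitation for a fraction $R(y)/y$ of the time. Here $y\to\xi$ in joint couples and $y\to2\xi$ in the others. Therefore
\[
1-\lambda\E\{S\}\to\varphi\frac{R(\xi)}{\xi}+(1-\varphi)\frac{R(2\xi)}{2\xi}.
\]
The identity $2R(\xi)=R(2\xi)+R(\xi)^2$ gives (\ref{limit}).
\end{IEEEproof}

\begin{theorem}\label{achieve}
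Fix $a$, $N_s$ and $L>aN_s$, and let $N\to\infty$ with $\lambda=aN_s/N$. Assume (A1)--(A5), with collision detection at the BS and no imposed piggyback cap or timeout. Let $S_N^*$ be the infimum of $\E\{S\}$ over protocols with $d=0$.
\begin{enumerate}
\item If $a\ge a_0$, then $\lambda S_N^*\to1-s^*(a)/a$.
\item For any $a>0$, the ratio of the service delay of round-robin unicast polling to $S_N^*$ tends to $1$ if and only if $a\ge a_1$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By Proposition~\ref{prop}, round robin has $\lambda\E\{S\}\to1-R(a)/a$. For $a\ge a_1$ this matches (\ref{Sbound}).

For $a_0\le a<a_1$, take $\xi=a_1/2$ and let $\varphi$ increase to
\[ \varphi^*=\frac{a_1/a-1}{2R(a_1/2)^2}. \]
We have $\varphi^*\le1$ because $a\ge a_0$, and (\ref{feas}) holds for $\varphi<\varphi^*$. By (\ref{consts}), the fraction in (\ref{limit}) tends to
\[
\frac{1-e^{-a_1}+\frac12(a_1/a-1)}{a_1}=\frac1{2a}+e^{-a_1}=\frac{s^*(a)}a .
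\]
This again matches (\ref{Sbound}). In this range $s^*$ is the tangent at $a_1$ to the strictly concave function $R$. Hence $s^*(a)>R(a)$, and round robin is not optimal.

For $a<a_0$, take $\varphi=1$ and any $\xi$ with $aa_1/(2a_0)<\xi<\min\{a,a_1/2\}$. Such a $\xi$ exists because $a_1<2a_0$. Then $h>a_1/a_0>1+2R(\xi)^2$, so (\ref{feas}) holds. The limit in (\ref{limit}) is $1-R(\xi)/\xi$, which is less than $1-R(a)/a$ because $\xi<a$.
\end{IEEEproof}

\subsection{The Single-Buffer Collision Channel}

In the model of~\cite{hg,mahajan}, $N$ users share a slotted channel with idle, success or collision feedback. Each has a buffer for one packet, which we take to be initially empty. Before each slot, every empty buffer fills independently with probability $p\in(0,1)$. Only a user with a packet may transmit, and a success empties its buffer. The throughput is the long-run expected number of successes per slot.

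\begin{corollary}\label{single}
Let $a=-N\ln(1-p)$. Every protocol for this channel has throughput at most $s^*(a)$. In particular, for every $N$, TDMA is optimal whenever $(1-p)^N\le e^{-a_1}$. For each fixed $a<a_1$, TDMA is not optimal for large $N$. For each fixed $a\ge a_0$, the optimal throughput tends to $s^*(a)$ as $N\to\infty$.
\end{corollary}

\begin{IEEEproof}
Take $N_s=1$ and $\lambda=-\ln(1-p)$, with a TO at the end of each frame. Let an SS discard its whole queue when it succeeds. This is the single-buffer channel, and every success is an opening BR. So (\ref{Ybound}) gives the bound. TDMA has throughput $1-(1-p)^N=R(a)$.

For the other claims, use the polls and the list of Section~\ref{protocol}, with actual poll times in place of nominal ones. An invited user transmits if it has a packet and is not on the list. Such a user has had an arrival since its previous invitation. The input to the list is therefore dominated by the independent input analyzed in Appendix~\ref{appE}, and the list has mean length $O(1)$.

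A buffer is full only if its user is on the list or has had an arrival since its latest invitation. The fraction of time that buffers are empty is thus asymptotically at least the fraction in (\ref{limit}). The throughput equals the rate at which empty buffers fill, which is $a$ times the fraction of time that they are empty. The parameter choices in the proof of Theorem~\ref{achieve} complete the argument.
\end{IEEEproof}

\section{Results and Comparison}\label{results}

In the analytical model of~\cite{src}, a TO holds a successful BR with probability $P_{\mathrm S}=Nz(1-z)^{N-1}$ for some $z\in[0,1]$. Whatever the parameters, this is at most $(1-1/N)^{N-1}$, which tends to $1/e$. By the counting argument in Theorem~\ref{converse}, a drop-free scheme with at most $1/e$ successes per TO has $\lambda\E\{S\}\ge1-1/(ea)$.

Table~\ref{tab} compares this value with round robin and with the optimum. Its entries are evaluations of the formulas. The first delay column applies to TBEB only as far as the model of~\cite{src} is accurate.

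\begin{table}[t]
\centering
\caption{Normalized service delay $\lambda\E\{S\}$ as $N\to\infty$}
\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
$a$&Floor at $P_{\mathrm S}=1/e$&Round robin&Optimum\\ \hline
$a_0$&0.639&0.373&0.323\\
1.25&0.706&0.429&0.413\\
1.5&0.755&0.482&0.480\\
$a_1$&0.781&0.515&0.515\\
2&0.816&0.568&0.568\\
3&0.877&0.683&0.683\\ \hline
\end{tabular}
\end{table}

At $a=a_0$ the optimum is about half the floor for $P_{\mathrm S}=1/e$. Most of this gain is already obtained by round robin. Between $a_0$ and $a_1$ the optimal protocol keeps its polling periods fixed, at $a_1/(2\lambda)$ for paired SSs and $a_1/\lambda$ for the others. Only the fraction of paired SSs changes, falling from one to zero. Groups of three or more are never needed in this range, and neither is any use of arrival times or queue lengths.

The cutoff also has a simple reading. Under round robin the size of a batch is Poisson with mean $a$. By (\ref{consts}), contention stops being useful exactly when at least half of the polls find two or more packets, that is, when at least half of the polls lead to piggybacking.

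\section{Conclusion}\label{concl}

We have bounded the service delay of every request-grant protocol with piggybacking under symmetric Poisson traffic. For large networks with uncapped piggybacking, collision detection and sufficient data capacity, the bound is exact at all loads of at least $1.021$ packets per TO. In that setting, contention is useful precisely below $1.678\ldots$ packets per TO. The same constant gives a condition for the exact optimality of TDMA with any number of single-buffer users. The optimum at lighter loads remains open, as does the optimum under a fixed cap $\mathrm G$. Theorem~\ref{converse} applies in both cases but need not be tight.

\appendices

\section{Proof of Lemma~\ref{aging}}\label{appA}

For a free SS the increase is exactly $v\delta$, and for a singleton block it is $0$. Otherwise let $z>0$ be the mass of the other members of the block. The probabilities of no renewal and of a renewal are
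\[
\frac{\theta R(z+x')}{R(z+x)}\quad\text{and}\quad\frac{(1-\theta)R(z)}{R(z+x)}.
\]
The number of blocks does not change. The expected increase is therefore at most $vM/R(z+x)$, where
\[
M=\theta K(z+x')+(1-\theta)\big[K(z)+R(z)x'\big]-K(z+x).
\]
Let $\bar\omega(x)=R(x)^{-1}\int_0^xe^{-t}\omega(z+t)\,dt$. This average is non-decreasing in $x$, because $\omega$ is non-decreasing. By (\ref{Kdef}),
\[ K(z+x)=K(z)+x-e^{-z}R(x)\bar\omega(x). \]
Using $\theta R(x')=R(x)$, we obtain
\begin{align*}
M&=\delta-(1-\theta)x'e^{-z}-e^{-z}R(x)\big[\bar\omega(x')-\bar\omega(x)\big]\\
&\le\delta-(1-\theta)x'e^{-z}.
\end{align*}
The function $t/R(t)$ is increasing and $x'\ge\delta$, so
\[ (1-\theta)x'=e^{-x}R(\delta)\frac{x'}{R(x')}\ge\delta e^{-x}. \]
Hence $M\le\delta R(z+x)$, as required.

\section{Proof of Lemma~\ref{split}}\label{appB}

Splitting ends with one singleton block or with two blocks, and all other members of $B$ have mass $0$. The terms $\alpha$ and the indicator add up to $1+\alpha$ in the first case, and to $2\alpha\le1+\alpha$ in the second. Let
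\[
X(B)=R(x_B)\,\E\Big\{\sum_C\frac{K_C}{R(x_C)}\Big\},
\]
where $C$ ranges over the final blocks. It remains to show that $X(B)\le K_B$ and $X(B)\le\chi((x_B-T)^+)$. We use induction on $|B|$. For a singleton, $X(B)=0$.

Otherwise let the parts be $B'$ and $B''$, with masses $x'$ and $x''$. Then
\begin{align*}
X(B)&=e^{-x''}X(B')+R(x'')K_{B'}\\
&\quad+e^{-x'}X(B'')+R(x')K_{B''}\\
&\le K_{B'}+K_{B''}.
\end{align*}
Write $K_{B'}=\chi(y')$, where $y'=0$ for a singleton and $y'=(x'-x_0)^+$ otherwise. Define $y''$ likewise. If exactly one of $y',y''$ is positive, it is at most $\frac23(x_B-T)$ by the choice of the parts. If both are positive, their sum is $x_B-4T/3$. In all cases $y'+y''\le(x_B-T)^+$.

On $[0,\infty)$ the function $\chi$ is increasing and convex with $\chi(0)=0$, and hence superadditive. Therefore
\[ X(B)\le\chi\big((x_B-T)^+\big)\le K(x_B)=K_B. \]

\section{Proof of Lemma~\ref{probe}}\label{appC}

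Let $y>0$ and $z>0$ be the masses of $B\cap A$ and $B\setminus A$. Then
\[
1-P=\frac{e^{-y}R(z)}{R(y+z)},\qquad u=\frac P{1-P}=\frac{e^y-1}{R(z)}.
\]
The number of blocks does not change, so the expected increase is at most
\begin{align*}
&v\,\frac{K(y)+R(y)z+e^{-y}K(z)-K(y+z)}{R(y+z)}\\
&\quad=v\,\frac{\mu(y+z)-\mu(y)-e^{-y}\mu(z)}{R(y+z)}=(1-P)\,vI,
\end{align*}
where
\[
I=\frac1{R(z)}\int_0^ze^{-t}\big[\omega(y+t)-\omega(t)\big]\,dt .
\]
Put $\zeta=\min\{z,x_0\}$. The integrand is at most $e^y-1$ and vanishes for $t\ge x_0$, so $I\le u\zeta$. The average $\mu(z)/R(z)$ is non-decreasing in $z$, and $\zeta/R(\zeta)\ge1+\zeta/2$. Hence also
\[
I\le e^{x_0}-\frac{\mu(z)}{R(z)}\le e^{x_0}-\frac\zeta{R(\zeta)}\le e^{x_0}-1-\frac\zeta2 .
\]
Using $I/u\le\zeta\le x_0$, we get
\begin{equation}\label{Ibound}
vI\le\min\Big\{vx_0\,u,\ \ v(e^{x_0}-1)\frac u{u+1/2}\Big\}.
\end{equation}

Both coefficients decrease in $T$ for $T\ge a_1$. For $vx_0$ this follows from the power series of $e^T-1-T$. The logarithmic derivative of $v(e^{x_0}-1)$ is
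\[ \frac{2/3}{R(2T/3)}-\frac{e^T-1}{e^T-1-T}, \]
which is negative because $R(2a_1/3)=0.673\ldots>2/3$. At $T=a_1$ we have $v=1/(1+a_1)$, and the two coefficients are $\gamma$ and $0.7696\ldots<0.77$.

For $u\le3/2$, (\ref{Ibound}) gives $vI\le\gamma u=F(u)$. For $u\ge3/2$, we use the tangent to $0.77u/(u+1/2)$ at $3/2$ to get
\[ vI\le\min\{0.77,\ 0.58+0.1(u-\tfrac32)\}. \]
This is at most $F(u)$, since $F(3/2)>0.62$ and $F$ has slope above $0.18$ on $[3/2,3]$.

\section{Proof of Lemma~\ref{Fprops}}\label{appD}

\emph{Inequality (\ref{merge}).} Let $H(u,w)$ be its left side minus its right side. For fixed $u$, $H$ is convex in $w$ on each of $[0,3/2]$ and $[3/2,3]$, because $F(w)$ is affine there and $F(u+w)$ is concave. For $w\ge3$ it has slope $F(u)-u\le0$. The same holds with $u$ and $w$ exchanged. It therefore suffices to check $u,w\in\{0,3/2,3\}$.

If either variable is $0$, then $H=0$. Since $F(3/2)<0.627$, the other values are
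\begin{align*}
H(\tfrac32,\tfrac32)&=5F(\tfrac32)-3.15<0,\\
H(\tfrac32,3)&=4F(\tfrac32)-3.15<0,\\
H(3,3)&=7.2-9.9<0.
\end{align*}

\emph{Inequality (\ref{line}).} Both $D_0$ and $D_1$ are non-negative, and $D_1$ is increasing. Put
\[ v_1=2e^{-a_1}=\frac1{1+a_1},\qquad \psi(x)=(1-\alpha)R(x)+vx. \]
By (\ref{tangent}),
\begin{equation}\label{psi}
\psi(x)+2e^{-x}-1=v\chi(x-T)\ge0 .
\end{equation}
In particular $\psi(a_1)\ge1-2e^{-a_1}=v_1a_1$. Since $\psi$ is concave and $\psi(0)=0$, we have $\psi(x)\ge v_1x$ on $[0,a_1]$. Note also that $D_1=\psi$ on $[0,x_0]$, and that $x_0\ge2a_1/3$.

If $x\ge2a_1/3$, then $D_1(x)\ge\psi(2a_1/3)\ge\gamma$, and (\ref{line}) follows from $F(u)\le\gamma u$.

If $x<2a_1/3$, then (\ref{psi}) gives
\begin{align*}
D_0(x)+uD_1(x)&\ge(1+u)v_1x+2e^{-x}-1\\
&\ge u-v_1(1+u)\ln(1+u).
\end{align*}
The last expression is the minimum over real $x$, attained at $x=a_1-\ln(1+u)$. It equals $0.644\ldots>F(3/2)$ at $u=3/2$, and $0.929\ldots>F(3)$ at $u=3$. So (\ref{line}) holds at $u=0$, $3/2$ and $3$. Its right side is affine and non-decreasing in $u$, so it holds for all $u\ge0$.

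\section{Delays in the Matching Protocol}\label{appE}

All constants here are independent of $N$ and of the poll index, and $o(1)$ refers to $N\to\infty$. Let $Z_k\in\{0,2\}$ be the number of list entries created by poll $k$, and let $W_k$ be the number of packets in its batches. Different polls use disjoint pieces of the arrival processes, so the pairs $(Z_k,W_k)$ are independent. Each $W_k$ is Poisson with mean at most $2\xi+o(1)$.

Over any $\ell$ consecutive polls, demand and capacity compare as follows.
\begin{itemize}
\item The list receives on average at most $(2\varphi R(\xi)^2+o(1))\ell+O(1)$ entries. It is offered at least $(h-1)\ell-O(1)$ TOs.
\item A given data slot receives on average at most $(2\xi/L+o(1))\ell+O(1)$ packets. It is offered at least $2\xi\ell/(aN_s)-O(1)$ frames.
\end{itemize}
If $\varphi=0$ the list is never used and can be ignored. Otherwise (\ref{feas}) gives it a strict margin. The data slots have a strict margin because $L>aN_s$. So there is $\varepsilon>0$ such that, for large $N$, capacity exceeds mean demand by at least $3\varepsilon\ell-O(1)$ in both cases.

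In either case, let $V_\ell$ be demand minus capacity plus $\varepsilon\ell$, over the $\ell$ polls that end with poll $k$. The summands are independent and have uniformly bounded exponential moments. Chernoff's bound therefore gives constants $C,c>0$ with
\[ \mathrm P\{V_\ell>y\}\le Ce^{-c(y+\ell)},\qquad y\ge0. \]
Summing over $\ell$ shows that $\sup_\ell V_\ell$ has a uniformly exponential tail.

By Lindley's recursion, the length of the list is at most $(\sup_\ell V_\ell)^++O(1)$. Let $\Delta_k$ be the time from $t_k$ until poll $k$ has taken place and all its BRs have been received. It follows that $\Delta_k$ also has a uniformly exponential tail.

Now consider the data slot of poll $k$, and let $\sum'$ run over the polls assigned to it. By Lindley's recursion again, the time from $t_k$ until the batches of poll $k$ are finished is at most
\begin{align*}
&O(1)+\max_{j\le k}\Big[\Delta_j+{\sum_{j\le i\le k}}'W_i-(t_k-t_j)\Big]\\
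&\quad\le O(1)+\sum_{j\le k}\big(\Delta_j-\varepsilon(k-j)\big)^++\sup_\ell V_\ell ,
\end{align*}
where $V_\ell$ now refers to that data slot. By the exponential tails, the right side has bounded expectation.

\end{document}
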